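# Information Limits of Wide Noisy Sigmoidal Networks: Optimal Rotation-Invariant Initialization and Dynamic Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with noisy layers is a communication channel whose quality is set by its initialization. Earlier work proposed, on the evidence of a Gaussian lower bound, that this channel is best at dynamic isometry. Here we optimize the mutual information itself. We consider infinitely wide networks with $L$ layers, a tanh-like activation, Gaussian inputs, and Gaussian noise of variance $\sigma^2\le 1/4$ in every layer. The weight matrices are independent and rotation invariant. Their spectra and gains, and the bias variances, are bounded but otherwise free in each layer.

We prove three results. First, the information per neuron times the relative variance of the Jacobian spectrum is $O(\log^4(1/\sigma))$. With Gaussian weights, the information per neuron therefore vanishes beyond polylogarithmic depth, even on the edge of chaos. Second, the best initialization transmits $\frac12\log(1+\sigma^{-2}L^{-3/2})+O(1)$ nats per neuron, and the optimum decays exponentially beyond depth $\sigma^{-4/3}$. Third, for $1\ll L\ll\sigma^{-4/3}$, a homogeneous initialization with well-conditioned weights is within a constant of the optimum exactly when it is dynamically isometric and its signal variance is of order $L^{-1/2}$.

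## I. INTRODUCTION

### A. Initialization selects a channel

An untrained network already maps inputs to representations, and what one layer forgets is lost to all later layers. To measure how much survives, consider a network of width $N$,

$$X^{(l)}=W^{(l)}\psi\big(X^{(l-1)}\big)+b^{(l)}+\sigma\xi^{(l)},\qquad l=1,\dots,L, \tag{1}$$

where the $\xi^{(l)}$ are independent standard Gaussian vectors. The noise is needed because a deterministic network generally transmits infinite information about a continuous input. Following Tanner and Ughi [2], we condition on the weights and biases $\theta$ and define the information per neuron

$$I=\limsup_{N\to\infty}\frac1N\,\mathcal I\big(X^{(0)};X^{(L)}\mid\theta\big). \tag{2}$$

### B. When is the channel optimal?

Let $\mathcal C(L,\sigma)$ be the supremum of $I$ over the initializations specified in Sec. II A. To show that one of them is optimal, we need an upper bound that covers all its competitors and all decoders.

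The natural candidate is dynamic isometry [3, 4]. Let $M$ be the mean of the squared singular values of the input–output Jacobian, and let $V$ be their variance divided by $M^2$. As in the scaling limit of Ref. [4], we call a family of increasingly deep networks *dynamically isometric* if $|\log M|$ and $V$ stay bounded.

### C. Earlier studies of random networks as channels

Mean-field theory describes how pairs of inputs propagate and identifies the edge of chaos [5]. Its recursions are the same for Gaussian and orthogonal weights. Recent work treats correlations and Jacobians at criticality [6], information about input similarity at finite width [7], and input recovery in ReLU networks with output noise [8].

The closest studies are those of Tanner and Ughi [2] and of Weng, Cheng, Zhang, Sun and Tian [1]. Both analyze a Gaussian lower bound on mutual information. Reference [1] locates its maximum at weight and bias standard deviations $(\sigma_w,\sigma_b)=(1/\psi'(0),0)$, and infers that the information itself is maximal there. That inference needs a matching upper bound.

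At fixed depth, variational formulas for the exact information were proposed for rotation-invariant weights [9, 10] and proved for Gaussian weights [10, 11]. These works do not optimize over initializations as the depth grows and the noise vanishes. Our proofs do not use their formulas.

Related questions arise in optical communication. Mitra and Stark estimated that nonlinearity makes the information rate peak at a finite signal power [12]. The rigorous bound for noisy cascades in Ref. [13] counts only accumulated noise, which here corresponds to a signal-to-noise ratio of order $1/(\sigma^2L)$. In recurrent networks, a balance between noise and nonlinearity at amplitude $\sigma^{1/3}$ has been observed [14].

### D. Open questions on optimal initialization

To our knowledge, three questions remain unanswered.

**(I)** Is dynamic isometry necessary for transmitting information, or can a nonlinear decoder compensate for its absence?

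**(II)** How much information can the best initialization transmit, and through how many layers?

**(III)** Which initializations attain this optimum?

### E. Framework and contributions

We answer these questions for the *admissible* initializations of Sec. II A. They have a tanh-like activation, an isotropic Gaussian input, Gaussian biases, and independent, bounded, rotation-invariant weights. Throughout, $0<\sigma\le1/2$ and logarithms are natural. Positive constants $c,C$ depend only on $\psi$ and on the bound $B$ of Sec. II A, and may change between occurrences.

**Theorem 1.** *Every admissible initialization satisfies*

$$I\cdot V\le C\log^4(1/\sigma). \tag{3}$$

**Theorem 2.** *Put $\lambda=L\sigma^{4/3}$. For every $L\ge1$, the supremum over admissible initializations satisfies*

$$\tfrac12\log\big(1+c\lambda^{-3/2}e^{-C\lambda}\big)\le\mathcal C(L,\sigma)\le\tfrac12\log\big(1+C\lambda^{-3/2}e^{-c\lambda}\big). \tag{4}$$

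*Scaled orthogonal weights without biases achieve the lower bound. The upper bound remains valid for every input distribution independent of $\theta$ and of the noise.*

Call an initialization *homogeneous* if all layers share the same parameters and the input variance $q$ is a fixed point of the variance recursion.

**Theorem 3.** *Consider admissible homogeneous initializations along a sequence with $L\to\infty$ and $\lambda\to0$. If $\mathcal C(L,\sigma)-I=O(1)$, then*

$$|\log M|+V=O(1),\qquad q\asymp L^{-1/2}. \tag{5}$$

*Conversely, Eq. (5) implies $\mathcal C(L,\sigma)-I=O(1)$ if the normalized squared singular values of the weights are at least $1/B$.*

In Sec. II we attach to each depth a profile that records the information transmitted at every scale of perturbation. Section III bounds, from both sides, how one step of the network changes this profile. Section IV derives Theorem 1, and Sec. V derives Theorems 2 and 3. Section VI places the results in the usual phase diagram.

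## II. WIDE NOISY NETWORKS AS INFORMATION CHANNELS

This section fixes the model and introduces the quantities used in the proofs.

### A. Admissible initializations

The activation $\psi$ is odd, bounded and smooth, with bounded derivatives. We assume that $\psi'>0$, $\psi'(0)=1$, $\psi'''(0)\ne0$, and that $|\log\psi'|$ grows at most polynomially. Examples are $\tanh$, $\arctan$ and the rescaled error function.

Let $z$ denote a standard Gaussian scalar. Fix $B\ge5$ such that $B\,\mathbb E\psi(\sqrt q z)^2\ge q$ for $q\le1$. An initialization is *admissible* if

$$X^{(0)}\sim\mathcal N(0,q_0\mathrm{Id}),\qquad W^{(l)}=\sigma_{w,l}U^{(l)}S^{(l)}O^{(l)},\qquad b^{(l)}\sim\mathcal N(0,\sigma_{b,l}^2\mathrm{Id}),$$

all random elements are independent, and the following conditions hold.

- The rotations $U^{(l)},O^{(l)}$ are Haar distributed on $SO(N)$.
- The real diagonal matrices $S^{(l)}$ satisfy $(S^{(l)}_{ii})^2\le B$. The empirical law of these normalized squared singular values converges to a law $\nu_l$ of mean one.
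- The numbers $q_0,\sigma_{w,l}^2\in(0,B]$ and $\sigma_{b,l}^2\in[0,B]$ do not depend on $N$.

After conditioning on the singular values and the sign of the determinant, this covers orthogonal weights ($\operatorname{Var}\nu_l=0$) and Gaussian weights ($\operatorname{Var}\nu_l=1$).

The signal variances obey

$$q_l=\sigma_{w,l}^2\,\mathbb E\psi(\sqrt{q_{l-1}}z)^2+\sigma_{b,l}^2+\sigma^2,$$

so they are bounded by a constant $Q\ge B$. With $\psi'_l=\psi'(\sqrt{q_l}z)$, the Jacobian statistics are [4]

$$M=\prod_{l=0}^{L-1}\sigma_{w,l+1}^2\mathbb E\psi_l'^2,\qquad V=\sum_{l=0}^{L-1}V_l,\qquad V_l=\frac{\operatorname{Var}(\psi_l'^2)}{(\mathbb E\psi_l'^2)^2}+\operatorname{Var}\nu_{l+1}. \tag{6}$$

The proofs take Eq. (6) as the definition of $M$ and $V$.

### B. Stages and information profiles

We split layer $l+1$ into three stages. Stage $k$ maps state $k$ to state $k+1$, and $p_k$ is the variance of state $k$.

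| Stage | Map | $p_k$ |
|---|---|---|
| activation, $k=3l$ | $x\mapsto O\psi(x)$ | $q_l$ |
| weight, $k=3l+1$ | $x\mapsto\sigma_wUSx$ | $\mathbb E\psi(\sqrt{q_l}z)^2$ |
| noise, $k=3l+2$ | $x\mapsto x+b+\sigma\xi$ | $\sigma_{w,l+1}^2p_{3l+1}$ |

For $0\le k\le K=3L-1$, let $T_k$ be the random map from state $k$ to the output. We write $\theta$ for its rotations and biases. For $0\le t\le p_k$, take independent $G\sim\mathcal N(0,(p_k-t)\mathrm{Id})$ and $Z\sim\mathcal N(0,\mathrm{Id})$, and put $X=G+\sqrt tZ$ and $Y=T_k(X)$. With $\mathcal H$ denoting differential entropy, define

$$h_k^N(t)=\tfrac1N\mathcal H(Y\mid G,\theta),\qquad j_k^N(t)=h_k^N(t)-h_k^N(0)=\tfrac1N\mathcal I(X;Y\mid G,\theta).$$

Thus $j_k^N(t)$ is the information that the output carries about a perturbation of variance $t$. It is a reparametrization of Reeves's additive Gaussian noise transform [9]. Appendix A proves three facts.

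**(E1)** Let $X,X'$ and side information $\mathcal S$ be independent of $T_k$, with $\mathbb E|X-X'|^2\le Nw^2$ and $w\le1$. Then $\mathcal H(T_k(X)\mid\mathcal S,\theta)$ and $\mathcal H(T_k(X')\mid\mathcal S,\theta)$ differ by at most $C_*Nw$. The constant $C_*$ may depend on $L$ and $\sigma$, but not on $N$.

**(E2)** The function $e^{2j_k^N}$ is concave, and $2t\,\partial_tj_k^N(t)=\frac1N\mathbb E\big|\mathbb E[Z\mid Y,G,\theta]\big|^2$.

**(E3)** The information density $\log[p(Y\mid X,\theta)/p(Y\mid G,\theta)]$ has variance $O(N)$.

Applying (E1) to the pair $(X,G)$, with $\mathcal S=G$ and with $\mathcal S=(G,X)$, gives $j_k^N(t)\le2C_*\sqrt t$ for $t\le1$. The bounded, concave, nondecreasing functions $h_k^N$ are therefore equicontinuous. We pass to a subsequence that realizes Eq. (2) and along which they converge uniformly, and we denote the limits by $h_k$ and $j_k$.

Both $j_k$ and $e^{2j_k}-1$ are continuous, nondecreasing, concave, and zero at $t=0$. Put

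$$I_k=j_k(p_k),\qquad\eta_k(t)=2t\,j_k'(t+)\in[0,1],\qquad\tau_k(y)=\min\{t:j_k(t)\ge y\}.$$

Then $I_0=I$. At the last stage $h_K(t)=\frac12\log[2\pi e(t+\sigma^2)]$, so

$$I_K\le\tfrac12\log(Q/\sigma^2). \tag{7}$$

### C. Mean-field description of one stage

An activation or weight stage is a coordinatewise map $\phi=(\phi_i)$ followed by a Haar rotation. Set

$$\gamma_i=\operatorname{Var}(\phi_i(X_i)\mid G_i),\qquad d_i=\mathbb E[\phi_i'(X_i)\mid G_i].$$

A bar denotes the limit of the expected average over $i$. For these stages let $f_k(t)=\bar\gamma$ and $\epsilon_k=0$, and let $v_k$ be the corresponding summand of $V_l$ in Eq. (6).

For a noise stage $k<K$, let $f_k(t)=t$, $v_k=0$ and $\epsilon_k=j_{k+1}(\sigma^2)$. Finally, let $\kappa_{3l}=q_l$, and let $\kappa_k=0$ at all other stages.

**Lemma 1.** *Each $f_k$ is concave and strictly increasing, with $f_k(0)=0$. Moreover $v_k\le C$ and $v_{3l}\asymp q_l^2$. For $0<t\le p_k/2$,*

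$$\frac1t-\frac{f_k'(t)}{f_k(t)}\ge c\kappa_k. \tag{8}$$

*At activation and weight stages, $f_k(p_k)=p_{k+1}$ and $f_k'=\overline{d^2}$. At these stages, for $0<t\le p_k/2$,*

$$\frac{\gamma_i}{f_k}\le C,\qquad v^-:=\frac{\overline{\gamma^2}}{f_k^2}-1\ge cv_k,\qquad v^+:=\Big|\frac{\overline{d^2\gamma}}{f_kf_k'}-1\Big|\le Cv_k. \tag{9}$$

The proof is in Appendix B.

## III. INFORMATION LOSS ACROSS ONE STAGE

This section shows that the profile is carried along by the mean-field map $f_k$, with a correction controlled from both sides by $v_k$.

### A. The stage inequalities

**Proposition 1.** *Let $k<K$ and $J(t)=j_{k+1}(f_k(t))$. Then*

$$j_k(t)\le J(t)\quad(0\le t\le p_k),\qquad I_k\le I_{k+1}-\epsilon_k. \tag{10}$$

*For $0<t\le p_k/2$,*

$$\frac{J(t)}{1+Cv_kJ(t)}-\epsilon_k\;\le\;j_k(t)\;\le\;J(t)-cv_k\,\eta_{k+1}(f_k(t))^2. \tag{11}$$

*At activation and weight stages, $h_k(0)=h_{k+1}(0)$.*

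At a noise stage the bias joins $G$ and the noise joins $\sqrt tZ$. Hence

$$h_k(t)=h_{k+1}(t+\sigma^2), \tag{12}$$

and $j_k(t)=j_{k+1}(t+\sigma^2)-\epsilon_k$. Equations (10) and (11) follow from the monotonicity and subadditivity of $j_{k+1}$.

It remains to treat a stage $x\mapsto O\phi(x)$. We condition the Haar matrix on two of its values, as is done in the analysis of vector approximate message passing [15].

### B. Coupling to a Gaussian perturbation

Fix $0<t<p_k$. Write $f=f_k(t)$, $f'=f_k'(t)$ and $J=J(t)$, and let $\theta$ be the parameters of $T_{k+1}$. Put $g=\mathbb E[\phi(X)\mid G]$ and $r=\phi(X)-g$. The law of large numbers gives, in $L^1$,

$$|g|^2/N\to p_{k+1}-f>0,\qquad|r|^2/N\to f,\qquad\langle g,r\rangle/N\to0.$$

Let $(e_1,e_2)$ be the Gram–Schmidt frame of $(g,r)$. Take independent chi variables $\chi_N,\chi_{N-1}$ and a standard Gaussian $\zeta$, and define

$$G'=\sqrt{p_{k+1}-f}\,\chi_NOe_1,\qquad Z'=\zeta\,Oe_1+\chi_{N-1}Oe_2,\qquad X'=G'+\sqrt fZ'.$$

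Given $(G,Z)$, the frame $(Oe_1,Oe_2)$ is uniform. So $(G',Z')$ is independent of $(G,Z)$ and has exactly the Gaussian law that defines $h^N_{k+1}(f)$. Also $\mathbb E|O\phi(X)-X'|^2=o(N)$.

Put $Y'=T_{k+1}(X')$. Given $(G,O)$, the vector $G'$ reveals only the independent variable $\chi_N$. Thus (E1) yields

$$Nh_k^N(t)=\mathcal H(Y'\mid G,G',O,\theta)+o(N).$$

Since $Nh_{k+1}^N(f)=\mathcal H(Y'\mid G,G',\theta)$, we obtain

$$h_{k+1}^N(f)-h_k^N(t)=\tfrac1N\mathcal I(O;Y'\mid G,G',\theta)+o(1). \tag{13}$$

For $t=0$, the same construction with $X'=G'$ makes the last mutual information zero. Hence $h_k(0)=h_{k+1}(0)$. The left side of Eq. (13) therefore tends to $J-j_k(t)$. This proves Eq. (10), with $t=p_k$ following by continuity.

From now on let $t\le p_k/2$. We estimate the component of $Z'$ orthogonal to $G'$ without using $O$:

$$\mathbb E[\chi_{N-1}Oe_2\mid Y',G',\theta]=\sqrt N\rho\,u,\qquad\alpha=\langle u,Oe_2\rangle.$$

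Here $\rho\ge0$ and the unit vector $u\perp G'$ are functions of $(Y',G',\theta)$. Pass to a further subsequence along which $\mathbb E\rho^2\to\eta\le1$.

By (E2), $\mathbb E\rho^2=2f\,(j^N_{k+1})'(f)+O(1/N)$. Concavity then gives $\eta\ge\eta_{k+1}(f)$. The tower property gives $\mathbb E\rho^2=\mathbb E[\rho\alpha\chi_{N-1}]/\sqrt N$. Together with Cauchy–Schwarz, this shows

$$\mathbb E[\rho\alpha]\to\eta,\qquad\liminf\mathbb E\alpha^2\ge\eta. \tag{14}$$

Given $(G,Z,G',Z',Y',\theta)$, the matrix $O$ is uniform subject to its values on $e_1$ and $e_2$. Consequently

$$O^{\mathsf T}u=\alpha e_2+\sqrt{1-\alpha^2}\,\omega, \tag{15}$$

where $\omega$ is uniform on the unit sphere of $\{e_1,e_2\}^\perp$, and $(\rho,\alpha)$ is independent of $(G,Z,\omega)$.

### C. The upper inequality

An anisotropic perturbation leaks information about $O$ to the output. To measure the leak, let $\Gamma=\operatorname{diag}(\gamma_i/f-1)$. By Eq. (9), $\|\Gamma\|\le C_0$ for a constant $C_0\ge1$. Also $\mathbb E\operatorname{tr}\Gamma/N\to0$ and $\mathbb E\operatorname{tr}\Gamma^2/N\to v^-$.

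We apply the Donsker–Varadhan inequality $D(P\|P_0)\ge\mathbb E_PF-\log\mathbb E_{P_0}e^F$ conditionally on $(G,G',\theta)$. Here $P$ is the joint law of $(O,Y')$, $P_0$ is the product of its marginals, and

$$F=x(N-1)\,u^{\mathsf T}O\Gamma O^{\mathsf T}u,\qquad x=\frac{\eta}{4C_0}.$$

Under $P$, we have $e_2^{\mathsf T}\Gamma e_2\to v^-$ in probability and $\mathbb E\,\omega^{\mathsf T}\Gamma\omega\to0$. The cross term has mean zero. Equations (14) and (15) give $\liminf\mathbb EF/N\ge x\eta v^-$.

Under $P_0$, the vector $O^{\mathsf T}u$ is uniform on the unit sphere of $e_1^\perp$. Let $\Gamma_0$ be the compression of $\Gamma$ to $e_1^\perp$. Jensen's inequality, applied to the squared length of a standard Gaussian vector in $e_1^\perp$, gives

$$\log\mathbb E_{P_0}e^F\le-\tfrac12\log\det(1-2x\Gamma_0)\le x\operatorname{tr}\Gamma_0+2x^2\operatorname{tr}\Gamma_0^2.$$

The mean of the right side is at most $2Nx^2v^-+o(N)$. Equation (13) now yields

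$$J-j_k(t)\ge(x\eta-2x^2)v^-\ge\frac{\eta^2v^-}{8C_0}.$$

This is the upper inequality in Eq. (11).

### D. The lower inequality

We first bound $\alpha$. If $Z'$ were independent of $(Y',G',\theta)$, then $\langle u,Z'\rangle$ would be standard Gaussian. By (E3), the likelihood ratio of the true law to that independent law is at most $e^{N(J+\varepsilon)}$ with probability $1-o(1)$, for each $\varepsilon>0$. Hence

$$\mathbb P\big(\langle u,Z'\rangle^2>2N(J+2\varepsilon)\big)\le o(1)+2e^{-N\varepsilon}.$$

Since $\langle u,Z'\rangle=\alpha\chi_{N-1}$ and $\mathbb E\rho^4\le3$, it follows that

$$\limsup\mathbb E[\rho^2\alpha^2]\le2J\eta. \tag{16}$$

For $0<s<t$, split $\sqrt tZ=\sqrt{t-s}\,A+\sqrt s\,\tilde A$ with independent standard Gaussian vectors $A,\tilde A$. The independence statements of Sec. III B hold with $(A,\tilde A)$ in place of $Z$. Two applications of (E1) give

$$j_k^N(t)-j_k^N(s)=\tfrac1N\mathcal I(A;Y'\mid G,G',O,\theta)+o(1). \tag{17}$$

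We estimate $A$ by pulling $u$ back through the stage:

$$\hat A=\sqrt N\rho\,\operatorname{diag}(d_i)\,O^{\mathsf T}u.$$

Gaussian integration by parts gives $\mathbb E[A_ir_i\mid G]=\sqrt{t-s}\,d_i$. Equations (14)–(16) therefore imply

$$\frac{\mathbb E\langle A,\hat A\rangle}N\to\eta f'\sqrt{\frac{t-s}f}$$

and

$$\frac{\mathbb E|\hat A|^2}N=\mathbb E[\rho^2\alpha^2]\frac{\overline{d^2\gamma}}f+\mathbb E[\rho^2(1-\alpha^2)]f'+o(1)\le\eta f'(1+2v^+J)+o(1).$$

The vector $A$ is independent of the conditioning variables in Eq. (17). The Gaussian maximum-entropy bound shows that the mutual information there is at least $(\mathbb E\langle A,\hat A\rangle)^2/(2\mathbb E|\hat A|^2)$. Thus

$$\frac{j_k(t)-j_k(s)}{t-s}\ge\frac{f'\eta}{2f(1+2v^+J)}\ge\frac{J'(t+)}{1+2Cv_kJ(t)},$$

which also holds trivially when $\eta=0$.

Let $s\uparrow t$ and integrate from zero. Using $\log(1+2x)\ge2x/(1+x)$ for $x\ge0$, we obtain $j_k\ge J/(1+Cv_kJ)$. This completes the proof of Proposition 1. ∎

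## IV. INFORMATION LOSS AWAY FROM DYNAMIC ISOMETRY

This section uses the two inequalities together. The lower one keeps low levels of the profile close to mean-field trajectories. The upper one drives higher levels toward them, and concavity limits how long this can continue.

### A. A window with little noise loss

**Lemma 2.** *There is a constant $\delta\in(0,1/16]$ with the following property. Let $k\le k'\le K$, $0<m\le I_k/2$, $\Lambda\ge1$ and $y=\delta m/\Lambda^2$. Suppose that*

$$\tau_k(m)\le e^\Lambda\tau_k(y),\qquad\sum_{k\le i<k'}\epsilon_i\le y.$$

*Then*

$$\sum_{k\le i<k'}v_i\le\frac{C\Lambda^2}m,\qquad\sum_{k\le i<k'}\kappa_i\tau_i(m/2)\le C\Lambda. \tag{18}$$

*Proof.* Since $\eta_k\le1$, we have $m-y\le\Lambda/2$. Hence $m\le\Lambda$ and $y\le\delta$. Define

$$t_k=\tau_k(y),\qquad t_{i+1}=f_i(t_i),\qquad y_i=j_i(t_i),\qquad s_i=\tau_i(m).$$

Equation (10) gives $y_i\ge y$, $s_{i+1}\le f_i(s_i)$ and $I_i\ge2m$. By concavity, $s_i\le p_i/2$.

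We show by induction that $y_i\le4y$. Assume this for $k\le i\le n$. For these indices $y_i\le m/4$, so $t_i<s_i$. Because $f_i(t)/t$ is nonincreasing, $s_i/t_i\le e^\Lambda$. Consider the area

$$\Phi_i=\int_{t_i}^{s_i}\big(m-j_i(t)\big)\frac{dt}t\in[0,m\Lambda].$$

For $i<n$, split $1/t$ into $f_i'/f_i$ and the remainder in Eq. (8). In the first part, keep only $t\le f_i^{-1}(s_{i+1})$, apply the upper inequality in Eq. (11), and change variables by $f_i$. This gives

$$\Phi_i\ge\Phi_{i+1}+cv_i\int_{t_{i+1}}^{s_{i+1}}\eta_{i+1}(t)^2\frac{dt}t+c\kappa_i\int_{t_i}^{s_i}\big(m-j_i(t)\big)dt.$$

On the first range, $\int\eta_{i+1}\,dt/t=2(m-y_{i+1})\ge m$. By Cauchy–Schwarz, the first integral is at least $m^2/\Lambda$. Concavity and $y_i\le m/4$ give $\tau_i(m/2)\ge2t_i$, so the second integral is at least $m\tau_i(m/2)/4$. Summation proves Eq. (18) with $n$ in place of $k'$, with constants independent of $\delta$.

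If $n<k'$, it follows that $y\sum_{k\le i\le n}v_i\le C\delta$. Put $\bar y_i=y_i+\sum_{i\le i'<k'}\epsilon_{i'}$, so that $\bar y_k\le2y$. The map $x\mapsto x/(1+Cv_ix)$ is 1-Lipschitz. The lower inequality in Eq. (11), applied at $t_i$ for $i\le n$, therefore gives

$$\frac{\bar y_{i+1}}{1+Cv_i\bar y_{i+1}}\le\bar y_i,\qquad\text{that is,}\qquad\frac1{\bar y_{i+1}}\ge\frac1{\bar y_i}-Cv_i.$$

Hence $1/\bar y_{n+1}\ge(1/2-C\delta)/y\ge1/(4y)$ once $\delta$ is small enough. This closes the induction, and $n=k'$ gives the lemma. ∎

### B. Summation over the network

For $1\le l<L$, put $\Delta_l=\epsilon_{3l-1}=j_{3l}(\sigma^2)$. Given $0<\mu\le I_*$, the layers $l\in\{0,\dots,L-1\}$ with

$$I_*\le I_{3l}<I_*+\mu$$

form an interval, which we call a *band*. Deleting its first layer leaves a *stretch*. By Eq. (10), every stretch satisfies

$$\sum_l\Delta_l\le\mu. \tag{19}$$

Set $m=\mu/2$. On the stretch, concavity of $j_{3l}$ gives

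$$\tau_{3l}(x)\ge\sigma^2x/\Delta_l\qquad\text{whenever }\Delta_l\le x\le m. \tag{20}$$

**Lemma 3.** *Let $\Lambda\ge1$ and $y=\delta m/\Lambda^2$. At most $C\Lambda^2$ layers of the stretch have $\Delta_l>y$. Moreover, any set $\mathcal L$ of its layers on which $\tau_{3l}(m)\le e^\Lambda\tau_{3l}(y)$ satisfies*

$$\sum_{l\in\mathcal L}V_l\le\frac{C\Lambda^4}\mu,\qquad\sum_{l\in\mathcal L}q_l\tau_{3l}(m/2)\le C\Lambda^3. \tag{21}$$

*Proof.* The first claim follows from Eq. (19). For the second, start at the first uncovered $l\in\mathcal L$. Take the largest $l'\ge l$ in the stretch with $\Delta_{l+1}+\dots+\Delta_{l'}\le y$, and apply Lemma 2 with $k=3l$ and $k'=3l'+2$. Repeat until $\mathcal L$ is covered.

Every window except possibly the last has $\Delta_{l+1}+\dots+\Delta_{l'+1}>y$, and these index ranges are disjoint. So there are at most $1+\mu/y\le C\Lambda^2$ windows. Adding their bounds proves Eq. (21). ∎

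*Proof of Theorem 1.* Assume $I>0$ and take $\Lambda=\log(Q/\sigma^2)$. The bands with $I_*=\mu=2^nI$, $n\ge0$, cover all layers.

In each stretch let $\mathcal L=\{l:\Delta_l\le y\}$. On $\mathcal L$ we have $\tau_{3l}(y)\ge\sigma^2$ by Eq. (20), and $\tau_{3l}(m)\le Q$, so Lemma 3 applies. The other layers of the band contribute at most $C\Lambda^2$ to $V$.

By Eq. (7), a nonempty band has $\mu\le\Lambda$. Its total contribution is therefore at most $C\Lambda^4/(2^nI)$. Summing over $n$ proves Eq. (3). ∎

## V. THE OPTIMAL CHANNEL

A weak signal is masked by noise, while a strong signal makes the activation anisotropic. This section shows that no admissible initialization escapes the trade-off, and then identifies those that attain it.

### A. The upper bound

Assume $I>0$ and consider a stretch with $\mu=\min(I_*,1)$. Define

$$\Theta_l=\frac{q_l\Delta_l}{\sigma^2\mu e^{2I_*}}.$$

Equation (19) becomes

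$$\sum_l\frac{\Theta_l}{q_l}\le\sigma^{-2}e^{-2I_*}. \tag{22}$$

Concavity gives

$$e^{2j_{3l}(t)}-1\ge\frac t{q_l}(e^{2I_*}-1)\ge c\mu e^{2I_*}\frac t{q_l}.$$

Taking $t=\sigma^2$ and $t=\tau_{3l}(m)$, and using $\Delta_l,m\le1$, we find

$$\Theta_l\ge c,\qquad\tau_{3l}(m)\le Cq_le^{-2I_*}. \tag{23}$$

Fix $R\ge2$ and put $\Lambda=C_1\log R$. Let $\mathcal L$ consist of the layers with $\Theta_l\le R$ and $\Delta_l\le y$. On $\mathcal L$, Eqs. (20) and (23) give

$$\frac{\tau_{3l}(m)}{\tau_{3l}(y)}\le CR\Lambda^2,\qquad\tau_{3l}(m/2)\ge\frac{q_le^{-2I_*}}{4R}.$$

For a sufficiently large constant $C_1$, we have $CR\Lambda^2\le e^\Lambda$ for all $R\ge2$. Lemma 3 then yields

$$\sum_{\Theta_l\le R}V_l\le C\log^4R\qquad(I_*\ge1). \tag{24}$$

When $I_*\ge1$, combine this with $q_l^2\le CV_l$. When $I_*<1$, use the second bound in Eq. (21) instead. In both cases,

$$\sum_{\Theta_l\le R}q_l^2\le CR\log^4R.$$

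Summing over dyadic values of $R$ and using $\Theta_l\ge c$ gives $\sum_lq_l^2\Theta_l^{-2}\le C$. By Hölder's inequality and Eq. (22), the number of layers in the stretch is at most

$$\Big(\sum_l\frac{\Theta_l}{q_l}\Big)^{2/3}\Big(\sum_l\frac{q_l^2}{\Theta_l^2}\Big)^{1/3}\le C\sigma^{-4/3}e^{-4I_*/3}. \tag{25}$$

For a nonempty band the right side is bounded below, by Eq. (7). So the same estimate holds for the whole band.

Now cover all layers by bands, starting at $I_*=I$ and increasing $I_*$ by $\min(I_*,1)$ each time. Summing Eq. (25) gives

$$\lambda\le Ce^{-4I/3}\quad(I\ge1),\qquad\lambda\le C\big(1+\log(1/I)\big)\quad(I<1).$$

In the first case, $\lambda\le C$ and $e^{2I}\le C\lambda^{-3/2}$. In the second, $I\le e^{1-c\lambda}$. Each implies the upper bound in Eq. (4).

*Arbitrary inputs.* This argument uses stage 0 only through $I_0\le I_1$. It therefore also bounds $I_1$, for every $0<p_1\le\|\psi\|_\infty^2$.

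For an arbitrary input, the vector $H=O^{(1)}\psi(X^{(0)})$ is rotation invariant. By data processing it suffices to bound $\mathcal I(H;T_1(H)\mid\theta)$. Divide the range of $|H|/\sqrt N$ into finitely many cells of length at most $\varepsilon$. Revealing the cell costs $o(N)$ nats.

Within a cell with midpoint $\sqrt{p_1}$, we can couple $H$ to a $\mathcal N(0,p_1\mathrm{Id})$ vector at root-mean-square distance at most $(\varepsilon+o(1))\sqrt N$. Apply (E1) to both entropies in the mutual information, and let $N\to\infty$ and then $\varepsilon\to0$. This gives the same upper bound.

### B. The lower bound

Appendix B shows that, with all functions evaluated at $\sqrt qz$ and $q\le Q$,

$$(\mathbb E\psi')^2\le\frac{\mathbb E\psi^2}q\le\mathbb E\psi'^2\le e^{Cq^2}(\mathbb E\psi')^2,\qquad\mathbb E\log\psi'^2\ge\log\mathbb E\psi'^2-Cq^2. \tag{26}$$

Consider a homogeneous initialization with $S_{ii}^2\ge1/B$, and put $\chi=\sigma_w^2\mathbb E\psi'^2=M^{1/L}$. Each $X^{(l)}$ is rotation invariant, and the law of large numbers gives $|X^{(l)}|^2/N\to q$ with all moments. Its coordinates therefore converge to $\mathcal N(0,q)$ in law and with all moments.

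Each noiseless layer is injective and changes entropy by its expected log-determinant. Adding noise cannot decrease entropy. Using Eq. (26) and $\int\log x\,d\nu\ge-C\operatorname{Var}\nu$, we get

$$h_0(q)\ge\tfrac12\log(2\pi e\,qM)-CV.$$

For the conditional entropy, iterate $h_k(t)\le h_{k+1}(f_k(t))$ at activation and weight stages, and Eq. (12) at noise stages. One layer maps $t$ to at most $\chi t+\sigma^2$. Hence

$$h_0(0)\le\tfrac12\log\big[2\pi e\,\sigma^2L\max(1,M)\big].$$

Subtraction gives

$$I\ge\tfrac12\log\frac{q\min(1,M)}{\sigma^2L}-CV. \tag{27}$$

Now take orthogonal weights, $\sigma_b=0$, and $\sigma_w^2=(q-\sigma^2)/\mathbb E\psi(\sqrt qz)^2$. This is admissible and homogeneous whenever $\sigma^2<q\le1$. Let $\lambda_0$ be a small constant.

*Case $\lambda\le\lambda_0$.* Choose $q=L^{-1/2}$. Then $V\le C$, and Eq. (26) gives $M\ge1-L\sigma^2/q=1-\lambda^{3/2}$. Equation (27) yields $I\ge\frac12\log\lambda^{-3/2}-C$, which suffices when $\lambda_0$ is small.

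*Case $\lambda>\lambda_0$.* Choose $q=\sigma^{2/3}$. Here the Gaussian lower bound of Refs. [1, 2] is enough. Put $\beta=\sigma_w\mathbb E\psi'$ and $\tilde X^{(l)}=\sigma_w^{-l}W^{(l)}\cdots W^{(1)}X^{(0)}$.

The pair $(X^{(l)},\tilde X^{(l)})$ is jointly rotation invariant. Induction, the law of large numbers and Gaussian integration by parts give $\langle X^{(l)},\tilde X^{(l)}\rangle/N\to\beta^lq$.

Given $\theta$, the vector $\tilde X^{(L)}$ has law $\mathcal N(0,q\,\mathrm{Id})$. Estimating it by $\beta^LX^{(L)}$ gives $I\ge-\frac12\log(1-\beta^{2L})$. By Eq. (26),

$$\beta^2\ge(1-\sigma^2/q)e^{-Cq^2}\ge e^{-C\sigma^{4/3}}.$$

Hence $I\ge\frac12\log(1+e^{-C\lambda})$. This completes the proof of Theorem 2. ∎

### C. The optimal homogeneous initializations

We now prove Theorem 3. Implied constants may depend on the given sequence. By Theorem 2,

$$\mathcal C(L,\sigma)=\tfrac12\log(\sigma^{-2}L^{-3/2})+O(1).$$

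Sufficiency of Eq. (5) follows at once from Eq. (27).

For necessity, suppose $e^{2I}\asymp\sigma^{-2}L^{-3/2}$, so that $I\to\infty$. By Eq. (25), the band with $I_*=I+n$ has $O(Le^{-4n/3})$ layers. Some stretch therefore contains a number of layers of order $L$.

On that stretch, Eq. (22) gives $\sum_l\Theta_l=O(qL^{3/2})$. Since $\Theta_l\ge c$, the quantity $q\sqrt L$ is bounded below. At least half of the layers in the stretch have $\Theta_l=O(q\sqrt L)$. Every layer has $V_l=V/L$, so Eq. (24) gives

$$cq^2L\le V=O\big(\log^4(2+q\sqrt L)\big).$$

Hence $q\asymp L^{-1/2}$ and $V=O(1)$.

It remains to bound $M$. The fixed-point equation gives $\sigma_w^2\mathbb E\psi^2\le q$, so $M\le e^{Cq^2L}=O(1)$ by Eq. (26).

Suppose $\chi<1$. By Eq. (19), the later half of the stretch contains a layer $l\asymp L$ with $\Delta_l=O(1/L)$. Equation (10) gives $I\le j_{3l}(\chi^lq)$. Since $I>\Delta_l$, we have $\chi^lq>\sigma^2$, and concavity yields

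$$e^{2I}-1\le(e^{2\Delta_l}-1)\frac{\chi^lq}{\sigma^2}=O\big(\chi^l\sigma^{-2}L^{-3/2}\big).$$

Thus $\chi^l$ is bounded below, and so is $M=\chi^L$. ∎

## VI. ANALYSIS IN THE PHASE DIAGRAM

The theorems distinguish four situations for $\psi=\tanh$.

**(1) Gaussian weights.** Here $V\ge L$, so $I\le C\log^4(1/\sigma)/L$ for all admissible gains and biases. Tuned orthogonal weights keep $I$ bounded away from zero up to depth of order $\sigma^{-4/3}$. The depth is thus polylogarithmic in $1/\sigma$ for one ensemble and polynomial for the other, although their mean-field recursions coincide.

**(2) The edge of chaos with fixed $\sigma_b>0$.** Here $V\ge c\sigma_b^4(L-1)$, even for orthogonal weights. The information per neuron again vanishes beyond polylogarithmic depth.

**(3) The point $(\sigma_w,\sigma_b)=(1,0)$.** Equation (10) and concavity of $e^{2j_{3l}}$ give

$$1-e^{-2I_{3l-3}}\le\big(1-\sigma^2/q_l\big)\big(1-e^{-2I_{3l}}\big).$$

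Also $1-e^{-2I_K}\le1-\sigma^2/q_L$. Multiplying these bounds gives $e^{2I}-1\le(\sum_{l=1}^L\sigma^2/q_l)^{-1}$.

At this point $q_l\le q_{l-1}/(1+cq_{l-1})+\sigma^2$, so $q_l\le C(l^{-1}+\sigma)$. Therefore

$$I\le\tfrac12\log\Big(1+\frac C{\min(\sigma^2L^2,\sigma L)}\Big).$$

For $L\le1/\sigma$ this falls short of the optimum by at least $\frac14\log L-C$. For $\sigma^{-1}\ll L\ll\sigma^{-4/3}$, it tends to zero while $\mathcal C(L,\sigma)$ diverges.

**(4) The optimal window.** Expanding Eq. (5) and the fixed-point equation gives

$$q\asymp L^{-1/2},\qquad\sigma_w^2=1+2q+O(L^{-1}),\qquad\sigma_b^2=O(L^{-3/2}),\qquad\operatorname{Var}\nu=O(L^{-1}).$$

These initializations converge to the point proposed in Ref. [1]. Case (3) shows that their small excess gain cannot be dropped.

## VII. CONCLUSION

For wide noisy sigmoidal networks with bounded rotation-invariant weights, information is limited by the spread of the Jacobian spectrum. The best effective signal-to-noise ratio is of order $\sigma^{-2}L^{-3/2}$, up to depth of order $\sigma^{-4/3}$. For $1\ll L\ll\sigma^{-4/3}$, well-conditioned homogeneous networks attain it precisely when they are dynamically isometric and carry the strongest signal, in order of magnitude, that dynamic isometry permits.

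The results take the width to infinity first, and they leave the constants in Eq. (4) undetermined. We do not claim that the power of the logarithm in Eq. (3) is sharp. The upper bounds do not extend to designed weights: with $W=2\,\mathrm{Id}$, each tanh neuron is bistable and stores its sign far longer. Whether training discovers such error correction remains open.

## APPENDIX A: ENTROPY ESTIMATES

Write $Y=F+\sigma\xi$, where $\xi$ is the last noise vector. The map $T_k$ is Lipschitz with a constant independent of $N$.

**Proof of (E1).** This is a form of the Wasserstein continuity of entropy [16]. Let $Y=T_k(X)$ and $Y'=T_k(X')$, and let $p$ be the density of $Y$ given $(\mathcal S,\theta)$. Gaussian smoothing gives

$$\nabla^2\log p\succeq-\sigma^{-2}\mathrm{Id},\qquad\nabla\log p(Y)=-\sigma^{-1}\mathbb E[\xi\mid Y,\mathcal S,\theta].$$

By Gibbs' inequality and Taylor's formula,

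$$\mathcal H(Y'\mid\mathcal S,\theta)\le-\mathbb E\log p(Y')\le\mathcal H(Y\mid\mathcal S,\theta)+\frac{\sqrt{N\,\mathbb E|Y-Y'|^2}}\sigma+\frac{\mathbb E|Y-Y'|^2}{2\sigma^2}.$$

Exchange $Y$ and $Y'$, and use the Lipschitz bound.

**Proof of (E2).** Let $X_s$ be $\sqrt sX$ plus independent standard Gaussian noise, and put $\Sigma_s=\operatorname{Cov}(X\mid X_s)$. For any $X$ with finite fourth moments [17],

$$\partial_s\mathcal I(X;X_s)=\tfrac12\mathbb E\operatorname{tr}\Sigma_s,\qquad\partial_s\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\operatorname{tr}\Sigma_s^2.$$

Observing $G$ is equivalent to observing $X_s$ with $s=1/t-1/p_k$. By the chain rule,

$$Nj_k^N(t)=\mathcal I(X;Y\mid\theta)+\mathcal I(X;X_s\mid Y,\theta)-\mathcal I(X;X_s).$$

Let $\eta=\frac1N\mathbb E|\mathbb E[Z\mid Y,G,\theta]|^2$. The mean-square error of $X$ given $(Y,G,\theta)$ is $Nt(1-\eta)$, so the first identity gives $2t\,\partial_tj_k^N=\eta$.

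The second identity, with $\mathbb E\operatorname{tr}\Sigma^2\ge(\mathbb E\operatorname{tr}\Sigma)^2/N$, gives $t\eta'\le\eta(1-\eta)$. This is equivalent to concavity of $e^{2j_k^N}$, a variant of Costa's concavity of entropy power [18].

**Proof of (E3).** It suffices to bound the variance of $\log p(Y\mid G,\theta)$ for every $t$, since $t=0$ gives $\log p(Y\mid X,\theta)$. Write $F=F(G,\theta,\Xi)$, where $\Xi$ collects $Z$ and the earlier noise vectors. Up to an additive constant,

$$\log p(Y\mid G,\theta)=\log\mathbb E_{\Xi^*}\exp\Big(-\frac{|Y-F^*|^2}{2\sigma^2}\Big),\qquad F^*=F(G,\theta,\Xi^*).$$

Its gradient in any underlying random vector or rotation $x$ is bounded by the posterior average of

$$\sigma^{-2}|Y-F^*|\big(\|\partial_xY\|+\|\partial_xF^*\|\big).$$

For a posterior sample, $(G,\theta,\Xi^*,Y)$ has the same law as $(G,\theta,\Xi,Y)$. In particular, $Y-F^*$ has the law of $\sigma\xi$.

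The two operator norms are $O(1)$ when $x$ is Gaussian. When $x$ is a rotation with the Hilbert–Schmidt metric, they are bounded by a constant times the length of the rotated vector, whose fourth moment is $O(N^2)$. The expected squared gradients are therefore $O(N)$ and $O(N^2)$, respectively.

The Poincaré constant is $O(1)$ for the Gaussian vectors and $O(1/N)$ for Haar measure on $SO(N)$ [19]. Tensorization gives variance $O(N)$.

## APPENDIX B: SCALAR ESTIMATES

**Proof of Lemma 1.** Noise stages are immediate. At a weight stage, $\gamma_i=\sigma_w^2S_{ii}^2t$ and $d_i=\sigma_wS_{ii}$. Thus $f_k(t)=\sigma_w^2t$ and $v^-=v^+=v_k$.

Consider an activation stage of variance $q$, and drop the coordinate index. Oddness of $\psi$ gives $f(q)=\mathbb E\psi^2$. Gaussian integration by parts gives

$$f'(t)=\mathbb Ed^2,\qquad f''(t)=-\mathbb E\big[\mathbb E[\psi''(X)\mid G]^2\big].$$

Cauchy–Schwarz and the Gaussian Poincaré inequality give

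$$d^2\le\gamma/t\le\mathbb E[\psi'(X)^2\mid G]. \tag{B1}$$

Hence $\gamma\le Ct$ and $f/t\ge f'\ge(\mathbb E\psi')^2\ge c$. Equation (B1) also extends $\gamma/t$ continuously to $t=0$, where $v^-=v_k$.

Put $a=\psi'''(0)$. Both outer terms of Eq. (B1) equal $1+a(G^2+t)+O(G^4+t^2)$. As $q\to0$, uniformly for $0\le t\le q/2$,

$$v^\pm=2a^2(q-t)^2+O(q^3),\qquad-f''(t)=a^2(q-t)+O(q^2).$$

For $q$ bounded away from zero we use compactness. As functions of $G$, both $\gamma/t$ and $d$ are continuous, positive and Lebesgue integrable, so they are nonconstant. Hence $v^->0$ and $-f''>0$.

On the whole range $q\le Q$, $t\le q/2$, we therefore have $v^-\asymp v_k\asymp q^2$, $v^+\le Cq^2$ and $-f''\ge cq$. Finally,

$$f(t)-tf'(t)=-\int_0^tsf''(s)\,ds\ge cqt^2.$$

Together with $f\le Ct$, this gives Eq. (8).

**Proof of Eq. (26).** The first two inequalities are Eq. (B1) at $t=q$. The quantities $\log(\mathbb E\psi')^2$, $\log\mathbb E\psi'^2$ and $\mathbb E\log\psi'^2$ are continuous in $q$, and each equals $aq+O(q^2)$ near zero. This gives the other two.
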